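# Semidefinite Formulas for the Legendre–Fenchel Conjugate of a Product of Positive-Definite Quadratic Forms: Two Factors versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract** Xia expressed the Legendre–Fenchel conjugate of the product of two positive-definite quadratic forms as the global maximum of a nonconcave univariate function. We replace this maximization by a convex problem, namely a distance problem in the spectral norm, and obtain a dual formula for the convex envelope of the product. No convexity or conditioning assumption is made. We then consider $m\ge2$ factors in $n\ge2$ variables. If the factors span a space of dimension at most two, the epigraph of the conjugate has a semidefinite representation with blocks of order at most $\lfloor n/2\rfloor+1$, and this order is optimal in the worst case. In contrast, for every $m\ge3$ and $n\ge28$ there are products for which the epigraph has no semidefinite representation. When $n$ is large enough in terms of $m$, this happens on a nonempty open set of data.

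**Keywords** Legendre–Fenchel conjugate · Quadratic form · Hidden convexity · Semidefinite representation

## 1 Introduction

For a function $h$ on $\mathbb R^n$, let $h^*(x)=\sup_y\{x^Ty-h(y)\}$ denote its Legendre–Fenchel conjugate. We study the conjugate of

$$f(y)=\frac1{2m}\prod_{i=1}^m y^TA_iy, \tag{1}$$

where $A_1,\dots,A_m$ are real symmetric positive-definite matrices of order $n$. For $m=1$, conjugation inverts the matrix. For $m=2$, where we write $A,B$ for $A_1,A_2$, a formula was requested by Hiriart-Urruty [8, Question 11].

Zhao found one for convex $f$ [15], and also treated convex products of more factors [16]. Convexity is restrictive: Lin and Sinnamon [10] showed that for $m=2$ it is equivalent to a bound on the condition number of $A^{-1/2}BA^{-1/2}$. Xia removed the assumption for two factors and asked about extensions to more.

**Theorem 1.1** ([13]) *If $m=2$ and $x\ne0$, then*

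$$f^*(x)=\max_{\alpha>0}p(\alpha),\qquad p(\alpha)=3\alpha^{1/3}\left(\frac{x^T(A+\alpha B)^{-1}x}{4}\right)^{2/3}.$$

This is still a nonconvex problem, and [13] solves it by enumerating stationary points. For example, let $A=B^{-1}=\operatorname{Diag}(R,\dots,R^n)$ and $x=(1,\dots,1)^T$. Then $p(u^2)^{3/2}$ is proportional to $\sum_j(R^j/u+u/R^j)^{-1}$, which has $n$ separate peaks for large $R$. It is natural to look for a hidden convex reformulation in the sense of [14], and in particular for one that allows $f^*$ to be used inside a semidefinite program.

A set $C$ is *semidefinite representable* if

$$C=\{x:\ L(x,v)\succeq0\text{ for some }v\},$$

where $L$ is an affine map into the symmetric matrices. Following Averkov [1], let $\operatorname{sxd}(C)$ be the least $b\ge1$ for which $L$ can be chosen block diagonal with blocks of order at most $b$. We put $\operatorname{sxd}(C)=\infty$ if there is no representation. Affine sections do not increase $\operatorname{sxd}$. We shall use the following known results.

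**Theorem 1.2** (Scheiderer)

(i) ([12, Theorems 1.3 and 1.5]) *The cone of affine functions that are nonnegative on a given one-dimensional semialgebraic subset of $\mathbb R^n$ has $\operatorname{sxd}\le\lfloor n/2\rfloor+1$.*

(ii) ([11, Corollary 4.25]) *For $d\ge2$, the cone of nonnegative polynomials on $\mathbb R^d$ of degree at most $6$ is not semidefinite representable.*

**Theorem 1.3** ([1, Main Theorem]) *Let $\mathcal P$ be a closed convex cone of nonnegative polynomials of bounded degree on $\mathbb R^d$. Suppose there are arbitrarily large finite sets $S\subset\mathbb R^d$ such that, for each $j$-element subset $S'\subset S$, some member of $\mathcal P$ vanishes on $S'$ and is positive on $S\setminus S'$. Then $\operatorname{sxd}(\mathcal P)>j$.*

In this paper, we prove that for any two positive-definite matrices,

$$f^*(x)=\frac34\Big(\min_{W^T=-W}\big\|A^{-1/2}(xx^T+W)B^{-1/2}\big\|_2\Big)^{2/3}.$$

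This convex formula comes with a formula for the convex envelope $f^{**}$ and an explicit semidefinite representation of the epigraph $\operatorname{epi}f^*$ (Theorem 2.1). Representability extends to any number of factors spanning a space of dimension at most two, and we determine the worst-case block order (Theorem 2.2). It can fail as soon as there are three factors (Theorem 2.3).

We write $\|\cdot\|_2$ and $\|\cdot\|_*$ for the spectral and nuclear norms, $|\cdot|$ for the Euclidean norm, and $\langle U,V\rangle=\operatorname{tr}(U^TV)$. For a multi-index $\gamma$, $|\gamma|$ is the sum of its entries.

## 2 Main Results

It is convenient to allow repeated factors to be grouped. Thus we write

$$f=\frac1{2m}G^m,\qquad G(y)=\prod_{i=1}^r(y^TA_iy)^{w_i},$$

where $mw_1,\dots,mw_r$ are positive integers with sum $m$. Define

$$\rho(x)=\max_{y\ne0}\frac{(x^Ty)^2}{G(y)},\qquad \mathcal T=\Big\{t\in(0,\infty)^r:\prod_it_i^{w_i}=1\Big\},\qquad A(t)=\sum_iw_it_iA_i .$$

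The first lemma is elementary. Its parametrization is familiar from multiplicative programming [9].

**Lemma 2.1** *For every $x$,*

$$f^*(x)=\frac{2m-1}{2m}\,\rho(x)^{m/(2m-1)},\qquad \rho(x)=\max_{t\in\mathcal T}x^TA(t)^{-1}x. \tag{2}$$

*The maximum is attained on the subset $\mathcal T_0=\{(G(y)/y^TA_iy)_{i=1}^r:\ y\ne0\}$.*

*Proof* Writing $y=\lambda u$ with $\lambda\ge0$ and $G(u)=1$ gives

$$f^*(x)=\max_{\lambda\ge0}\Big\{\lambda\sqrt{\rho(x)}-\frac{\lambda^{2m}}{2m}\Big\},$$

which yields the first identity. By the arithmetic–geometric mean inequality, $y^TA(t)y\ge G(y)$ for $t\in\mathcal T$, with equality when $t_i=G(y)/y^TA_iy$. Hence

$$x^TA(t)^{-1}x=\max_{y\ne0}\frac{(x^Ty)^2}{y^TA(t)y}\le\rho(x).$$

Equality holds at the point of $\mathcal T_0$ given by a maximizer in the definition of $\rho(x)$. $\square$

For $m=2$ and $t=(\alpha^{-1/2},\alpha^{1/2})$, formula (2) is Theorem 1.1. To convexify it, consider the norm

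$$\nu(Y)=\|A^{1/2}YB^{1/2}\|_*$$

on symmetric matrices. It satisfies $\nu(yy^T)=G(y)$. For $Y\succeq0$, the next lemma is a form of the Fuchs–Caves characterization of fidelity [6]. We also need it for indefinite $Y$.

**Lemma 2.2** *Let $m=2$. Every symmetric $Y\ne0$ can be written as $Y=\sum_j\varepsilon_jy_jy_j^T$ with $\varepsilon_j=\pm1$, $y_j\ne0$ and $\sum_jG(y_j)=\nu(Y)$.*

*Proof* Take a reduced singular value decomposition $A^{1/2}YB^{1/2}=U\Sigma V^T$ with $\Sigma\succ0$, and set

$$P=A^{-1/2}U\Sigma^{1/2},\qquad Q=B^{-1/2}V\Sigma^{1/2}.$$

These matrices have full column rank, and $Y=PQ^T=QP^T$. Both therefore have the same range as $Y$, so $Q=PS$ for an invertible $S$. Since $PS^TP^T=PSP^T$, the matrix $S$ is symmetric.

Write $S=O\operatorname{Diag}(\lambda_j)O^T$ with $O$ orthogonal, and let $p_j$ be the columns of $PO$. The columns of $QO$ are $\lambda_jp_j$, and $Y=\sum_j\lambda_jp_jp_j^T$. For $y_j=|\lambda_j|^{1/2}p_j$, the Cauchy–Schwarz inequality gives

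$$\sum_jG(y_j)=\sum_j|A^{1/2}p_j|\,|B^{1/2}\lambda_jp_j|\le\sqrt{\operatorname{tr}(P^TAP)\operatorname{tr}(Q^TBQ)}=\operatorname{tr}\Sigma=\nu(Y).$$

The reverse inequality is the triangle inequality for $\nu$. $\square$

We can now prove the convex formulas.

**Theorem 2.1** *Let $f(y)=\frac14(y^TAy)(y^TBy)$ with $A,B\succ0$. For all $x,y\in\mathbb R^n$,*

$$f^*(x)=\frac34\Big(\min_{W^T=-W}\big\|A^{-1/2}(xx^T+W)B^{-1/2}\big\|_2\Big)^{2/3}, \tag{3}$$

$$f^{**}(y)=\frac14\min_{Y\succeq yy^T}\big\|A^{1/2}YB^{1/2}\big\|_*^2. \tag{4}$$

*Moreover, $f^*(x)\le\tau$ if and only if there are $\sigma\ge0$ and $M\in\mathbb R^{n\times n}$ such that $\frac34\sigma^{4/3}\le\tau$ and*

$$\begin{pmatrix}\sigma A&M\\M^T&\sigma B\end{pmatrix}\succeq0,\qquad \begin{pmatrix}\frac12(M+M^T)&x\\x^T&\sigma\end{pmatrix}\succeq0. \tag{5}$$

*Proof* By Lemma 2.2, every symmetric $Y$ satisfies

$$x^TYx\le\sum_j(x^Ty_j)^2\le\rho(x)\sum_jG(y_j)=\rho(x)\nu(Y). \tag{6}$$

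Equality holds for a suitable $Y=yy^T\neq0$. Thus

$$\rho(x)=\max\{x^TYx:\ Y=Y^T,\ \nu(Y)\le1\}. \tag{7}$$

The minimum in (3) is the spectral-norm distance from $X=A^{-1/2}xx^TB^{-1/2}$ to the subspace $\{A^{-1/2}WB^{-1/2}:W^T=-W\}$. By norm duality, it is the maximum of $\langle Z,X\rangle$ over all $Z$ orthogonal to this subspace with $\|Z\|_*\le1$. Orthogonality means that $Y=A^{-1/2}ZB^{-1/2}$ is symmetric. In that case $\langle Z,X\rangle=x^TYx$ and $\|Z\|_*=\nu(Y)$. By (7), the distance is $\rho(x)$, and (3) follows from (2).

Let $h(y)$ be the right-hand side of (4). The constraint $Y\succeq yy^T$ is jointly convex in $(y,Y)$, so $h$ is finite and convex. Taking $Y=yy^T$ gives $h\le f$, and hence $h\le f^{**}$. Conversely, if $Y\succeq yy^T$, then (6) gives $(x^Ty)^2\le\rho(x)\nu(Y)$. Therefore

$$x^Ty-\tfrac14\nu(Y)^2\le\sqrt{\rho(x)\nu(Y)}-\tfrac14\nu(Y)^2\le\tfrac34\rho(x)^{2/3}=f^*(x)$$

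for every $x$. This proves $h\ge f^{**}$.

It remains to show that (5) is solvable exactly when $\rho(x)\le\sigma^2$. For $\sigma=0$, both conditions mean $x=0$. For $\sigma>0$, (5) says that

$$\|A^{-1/2}MB^{-1/2}\|_2\le\sigma,\qquad xx^T\preceq\tfrac\sigma2(M+M^T).$$

These inequalities imply $(x^Ty)^2\le\sigma y^TMy\le\sigma^2G(y)$ for all $y$, so $\rho(x)\le\sigma^2$. Conversely, if $\rho(x)\le\sigma^2$, they hold for $M=(xx^T+W)/\sigma$ with $W$ optimal in (3). $\square$

**Remark 1** For $c>0$ and rational $\lambda\ge1$, the set $\{(\sigma,\tau):\sigma\ge0,\ c\sigma^\lambda\le\tau\}$ is representable with blocks of order two [2]. Hence Theorem 2.1 gives a semidefinite representation of $\operatorname{epi}f^*$ of total order $3n+O(1)$. The matrix $W$ plays the same role as the multiplier in the Kalman–Yakubovich–Popov lemma.

The convex problem also recovers the maximizer in Theorem 1.1. Let $x\ne0$ and decompose a solution of (7) by Lemma 2.2. Equality holds throughout (6), so each $y_j$ maximizes $(x^Ty)^2/G(y)$. By the proof of Lemma 2.1, $\alpha=y_j^TAy_j/y_j^TBy_j$ is a global maximizer of $p$.

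We next ask how small the blocks can be and whether more factors can be allowed. Both questions will be answered by finding cones of nonnegative polynomials in the limit near a boundary point of a sublevel set of $f^*$.

The following lemma justifies the passage to the limit. It combines the factorization method of Gouveia, Parrilo and Thomas [7] with the rescaling of factorizations used in [3, 5]. We include a proof of the version needed here.

**Lemma 2.3** *Let $C\subset\mathbb R^n$ be nonempty. Let $\mathcal P$ be the cone of nonnegative members of a finite-dimensional space $E$ of polynomials on $\mathbb R^d$, and let $\mathcal P_0\subset\mathcal P$ be a subset whose positive multiples are dense in $\mathcal P$. Suppose that, for all sufficiently small $\delta>0$, each $g\in\mathcal P_0$ is assigned a point $x_{g,\delta}\in C$, and each $s\in\mathbb R^d$ is assigned an affine function $\ell_{s,\delta}$ that is nonnegative on $C$. The threshold for $\delta$ may depend on $g$ or $s$. If*

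$$\lim_{\delta\downarrow0}\ell_{s,\delta}(x_{g,\delta})=g(s)\qquad(g\in\mathcal P_0,\ s\in\mathbb R^d),$$

*then $\operatorname{sxd}(\mathcal P)\le\operatorname{sxd}(C)$.*

*Proof* Suppose $C$ is the projection of $F=\{z=(x,v):L(z)\succeq0\}$, where $L$ has blocks of order at most $b$. Let $\mathcal K$ be the cone of positive semidefinite matrices with the same block structure and one additional scalar block. Let $N$ be their total order.

*Step 1.* Take $z_0$ in the relative interior of $F$. If $L(z_0)u=0$, then the affine function $u^TL(z)u$ is nonnegative on $F$ and zero at $z_0$, so it vanishes on $F$. Hence $L(z)u=0$ on $F$, and also on its affine hull. After restriction to the range of $L(z_0)$, the matrix inequality is thus strictly feasible on that affine hull.

By semidefinite duality, every affine function $\ell\ge0$ on $C$ satisfies $\ell(x)=\langle V,L(x,v)\rangle+\beta$ on $F$, for some block-diagonal $V\succeq0$ and some $\beta\ge0$. Choosing one $v$ for each $x\in C$, we obtain

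$$\ell(x)=\langle U_x,V_\ell\rangle,\qquad U_x,V_\ell\in\mathcal K.$$

*Step 2.* Say that a finite matrix *factors* if its entries are $\langle U_i,V_j\rangle$ with $U_i,V_j\in\mathcal K$. We claim that, if these entries are at most $c$, the factors can be chosen so that

$$\operatorname{tr}U_i\le N,\qquad\operatorname{tr}V_j\le c.$$

Compress all factors to the range of $\sum_iU_i$. This preserves the inner products and the block structure. If the range is zero, the claim is trivial. Otherwise, on this range, let $\bar U\succ0$ maximize the determinant over the convex hull of the $U_i$. Replace $U_i$ by $\bar U^{-1/2}U_i\bar U^{-1/2}$ and $V_j$ by $\bar U^{1/2}V_j\bar U^{1/2}$.

The identity is now a maximizer, and first-order optimality gives $\operatorname{tr}(U_i-I)\le0$. Since $I$ is a convex combination of the $U_i$, we also have $\operatorname{tr}V_j\le c$. This proves the claim. By compactness, a limit of matrices of fixed size that factor also factors.

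*Step 3.* By Steps 1 and 2, every finite matrix $(g_i(s_j))$ with $g_i\in\mathcal P_0$ factors. Scaling rows and taking another limit extends this to $g_i\in\mathcal P$.

Fix a norm on $E$, and choose $\eta(s)>0$ such that $|g(s)|\le\eta(s)\|g\|$ for all $g\in E$. Consider the equations

$$g(s)/\eta(s)=\langle U_g,V_s\rangle\qquad(g\in\mathcal P,\ \|g\|\le1,\ s\in\mathbb R^d),$$

with $U_g,V_s\in\mathcal K$, $\operatorname{tr}U_g\le N$ and $\operatorname{tr}V_s\le1$. Every finite subsystem is solvable by Step 2. By Tychonoff's theorem, the whole system is solvable. It follows that

$$\mathcal P=\{g\in E:\ \text{some }U\in\mathcal K\text{ satisfies }g(s)=\eta(s)\langle U,V_s\rangle\text{ for all }s\}.$$

These equations are linear in $(g,U)$, so finitely many of them suffice. Hence $\operatorname{sxd}(\mathcal P)\le b$. $\square$

From now on, let $r\ge2$, $d=r-1$ and $\Omega=(-\infty,1)^d$. We parametrize $\mathcal T$ by $s\in\Omega$ as

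$$t(s)=c(s)(1-s_1,\dots,1-s_d,1),\qquad c(s)=\prod_{i\le d}(1-s_i)^{-w_i}.$$

Put $A_s=A(t(s))$ and $\phi_x(s)=1-x^TA_s^{-1}x$. By Lemma 2.1,

$$C:=\Big\{x:f^*(x)\le\frac{2m-1}{2m}\Big\}=\{x:\phi_x\ge0\text{ on }\Omega\}.$$

We shall use the following persistence property.

**(P)** If $\phi_x>0$ on $\Omega\setminus\{0\}$ and $\epsilon>0$, then positivity on $\{s\in\Omega:|s|\ge\epsilon\}$ persists under sufficiently small changes of $x,A_1,\dots,A_r$.

To see this, note that $A_s\succeq\lambda(\sum_iw_it_i(s))I\succeq\lambda I$ for some $\lambda>0$. The sum tends to infinity as $s$ leaves the compact subsets of $\Omega$, so that $\phi_x(s)\to1$. Hence $\phi_x$ has a positive infimum on $|s|\ge\epsilon$. Furthermore, inequalities $(1-\zeta)A_i\preceq A_i'\preceq(1+\zeta)A_i$ pass to $A_s$, and $A_s^{-1}$ is bounded. So $\phi_x(s)$ is continuous in the data, uniformly in $s$, and (P) follows.

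Let $\Pi_k$ be the space of polynomials of degree at most $k$ in $d$ variables. Given $x_0$, write $y(s)=A_s^{-1}x_0$. We call $x_0$ *$k$-flat* if the following three conditions hold.

- **(F1)** $\phi_{x_0}(s)>0$ for all $s\in\Omega\setminus\{0\}$.
- **(F2)** $\phi_{x_0}(s)=H(s)+O(|s|^{2k+3})$ as $s\to0$, where $H$ is a positive-definite form of degree $2k+2$.
- **(F3)** For every $q\in\Pi_k$ there is $h\in\mathbb R^n$ with $h^Ty(s)=q(s)+O(|s|^{k+1})$.

**Lemma 2.4** *Suppose $x_0$ is $k$-flat, and let $\mathcal P_H$ be the cone of nonnegative polynomials in $\mathbb RH+\Pi_k$. Then $\operatorname{sxd}(\operatorname{epi}f^*)\ge\operatorname{sxd}(\mathcal P_H)$.*

*Proof* Since $C$ is an affine section of $\operatorname{epi}f^*$, it suffices to apply Lemma 2.3 to $C$. Let $\mathcal P_0$ consist of the everywhere positive polynomials $H+q$ with $q\in\Pi_k$. If $g\in\mathcal P_H$ and $\epsilon>0$, then $g+\epsilon(H+1)$ is a positive multiple of a member of $\mathcal P_0$. This gives the required density.

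For $s\in\Omega$, define the affine function

$$\ell_s(x)=1-2x^Ty(s)+y(s)^TA_sy(s)=\phi_x(s)+(x-x_0)^TA_s^{-1}(x-x_0). \tag{8}$$

It is nonnegative on $C$. By (F3), for each multi-index $|\gamma|\le k$ there is $h_\gamma$ with $h_\gamma^Ty(s)=s^\gamma+O(|s|^{k+1})$. Given $g=H+\sum_\gamma q_\gamma s^\gamma\in\mathcal P_0$, put

$$u_\delta=\sum_{|\gamma|\le k}q_\gamma\delta^{2k+2-|\gamma|}h_\gamma=O(\delta^{k+2}),\qquad x_\delta=x_0-\tfrac12u_\delta.$$

For small $|s|$ and $\delta>0$, we have

$$\ell_s(x_\delta)=\phi_{x_0}(s)+u_\delta^Ty(s)=\delta^{2k+2}g(s/\delta)+O\big((|s|+\delta)^{2k+3}\big). \tag{9}$$

By (8), $\phi_{x_\delta}(s)$ differs from this by $O(\delta^{2k+4})$, so it has the same expansion.

The main term in (9) is a form of degree $2k+2$ in $(s,\delta)$. It is positive for $\delta>0$, and it equals $H(s)$ at $\delta=0$. For $\delta\ge0$ it is therefore at least a positive multiple of $(|s|+\delta)^{2k+2}$. Thus there is $\epsilon>0$ such that $\phi_{x_\delta}(s)>0$ whenever $|s|\le\epsilon$ and $0<\delta\le\epsilon$. By (F1) and (P), positivity also holds on $|s|\ge\epsilon$ for small $\delta$. Hence $x_\delta\in C$ for all small $\delta$.

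Finally, for each fixed $s\in\mathbb R^d$, (9) gives

$$\delta^{-2k-2}\ell_{\delta s}(x_\delta)\longrightarrow g(s).$$

Lemma 2.3 now applies with $x_{g,\delta}=x_\delta$ and $\ell_{s,\delta}=\delta^{-2k-2}\ell_{\delta s}$. $\square$

We construct flat points from moment matrices of a Dirichlet distribution.

**Lemma 2.5** *Fix the weights $w_1,\dots,w_r$.*

(i) *For every $k\ge1$ and $n\ge\binom{k+d}{d}$, there are rational positive-definite matrices $A_1,\dots,A_r$ of order $n$ that admit a $k$-flat point.*

(ii) *For $r=3$ and every $n\ge49$, there are diagonal positive-definite matrices $A_1,A_2,A_3$ of order $n$ that admit a $6$-flat point.*

*Proof* Replacing $A_i$ by $A_i\oplus I$ and $x_0$ by $x_0\oplus0$ preserves flatness. It is therefore enough to treat the smallest $n$ in each part.

Let $\mu$ be the probability measure on the simplex $\{a\in\mathbb R^r_+:\sum_ia_i=1\}$ with density $\prod_ia_i^{w_i-1}/\Gamma(w_i)$ in the coordinates $a_1,\dots,a_d$. We use the classical identity (see [4])

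$$\int\frac{d\mu(a)}{\sum_it_ia_i}=\prod_it_i^{-w_i}\qquad(t_i>0). \tag{10}$$

Indeed, the right-hand side equals $\int_{\mathbb R_+^r}e^{-t^Tu}\prod_i\big(u_i^{w_i-1}/\Gamma(w_i)\big)\,du$. Substituting $u=\lambda a$ and integrating over $\lambda>0$ gives the left-hand side, because $\sum_iw_i=1$.

Put

$$\theta=\sum_{i\le d}s_ia_i,\qquad\omega_s=\sum_{i\le r}t_i(s)a_i=c(s)(1-\theta),\qquad z_s=c(s)^{-1}\sum_{j=0}^k\theta^j.$$

Then $\omega_s>0$ on the simplex, $\omega_s=1+O(|s|)$ uniformly in $a$, and

$$\int\omega_s^{-1}d\mu=1,\qquad\omega_s^{-1}-z_s=\theta^{k+1}/\omega_s. \tag{11}$$

(i) Identify $\mathbb R^n$ with $\Pi_k$, in the variables $a_1,\dots,a_d$, through the monomial basis. Define

$$y^TA_iy=w_i^{-1}\int a_i\,y(a)^2\,d\mu,\qquad x_0^Ty=\int y(a)\,d\mu. \tag{12}$$

The $A_i$ are positive definite. They are rational because $\int a^\gamma d\mu=\prod_i(w_i)_{\gamma_i}/|\gamma|!$, where $(w)_j$ is the rising factorial. By (11),

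$$\phi_{x_0}(s)=\min_y\{1-2x_0^Ty+y^TA_sy\}=\min_{y\in\Pi_k}\int(y-\omega_s^{-1})^2\,\omega_s\,d\mu.$$

Thus $y(s)$ is the orthogonal projection of $\omega_s^{-1}$ onto $\Pi_k$ in $L^2(\omega_s\mu)$, and $\phi_{x_0}(s)$ is the squared distance. For $s\ne0$, the function $\omega_s^{-1}$ is not a polynomial. This proves (F1).

Let $H(s)$ be the squared distance from $\theta^{k+1}$ to $\Pi_k$ in $L^2(\mu)$. It is the squared norm of a fixed linear image of $\theta^{k+1}$, so it is a form of degree $2k+2$ in $s$. It is positive for $s\ne0$, since $\theta^{k+1}$ then has degree $k+1$ in $a$. As $z_s\in\Pi_k$ and $\omega_s=1+O(|s|)$, (11) gives

$$\sqrt{\phi_{x_0}(s)}=\sqrt{H(s)}+O(|s|^{k+2}).$$

This proves (F2).

Projecting the second identity in (11) gives $y(s)=z_s+O(|s|^{k+1})$. For $|\gamma|\le k$, the coefficient of $a^\gamma$ in $z_s$ is $c(s)^{-1}\frac{|\gamma|!}{\gamma!}s^\gamma$. Hence linear functionals applied to $z_s$ produce all functions $c(s)^{-1}\tilde q(s)$ with $\tilde q\in\Pi_k$. Taking for $\tilde q$ the Taylor polynomial of degree $k$ of $c(s)q(s)$ proves (F3).

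(ii) Take $k=6$. Under the substitution $a=(u,(1-u)v,(1-u)(1-v))$, the measure $\mu$ becomes a product $\mu_1\otimes\mu_2$ of beta distributions on $[0,1]$. Let $\tilde\mu_i$ be the seven-point Gauss quadrature rule of $\mu_i$. Its weights are positive and its nodes lie in $(0,1)$. For smooth $F$, the error $\int F\,d(\mu_i-\tilde\mu_i)$ is a positive constant times a value of $F^{(14)}$.

Identify $\mathbb R^{49}$ with the functions on the nodes of $\tilde\mu=\tilde\mu_1\otimes\tilde\mu_2$, and use (12) with $\tilde\mu$ in place of $\mu$. The matrices are diagonal and positive definite. The vector $y(s)$ is the restriction of $\omega_s^{-1}$ to the nodes, and

$$\phi_{x_0}(s)=c(s)^{-1}\int(1-\theta)^{-1}\,d(\mu-\tilde\mu).$$

We have

$$\mu-\tilde\mu=\mu_1\otimes(\mu_2-\tilde\mu_2)+(\mu_1-\tilde\mu_1)\otimes\tilde\mu_2.$$

The function $\theta$ is affine in $v$ with slope $s_2(1-u)$, and affine in $u$ with slope $s_1-s_2v$. Suppose $F^{(14)}>0$ on the range of $\theta$. Then both terms above contribute nonnegatively to $\int F(\theta)\,d(\mu-\tilde\mu)$. The first contribution is positive if $s_2\ne0$, and the second is positive if $s_2=0\ne s_1$.

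Taking $F(\theta)=(1-\theta)^{-1}$ proves (F1). Taking $F(\theta)=\theta^{14}$ shows that $H(s)=\int\theta^{14}d(\mu-\tilde\mu)$ is positive definite. Lower powers of $\theta$ are integrated exactly, so (F2) follows.

Finally, a member of $\Pi_6$ has degree at most six in each of $u$ and $v$, so it is determined by its values on the $7\times7$ grid. Its coefficient functionals therefore extend to $\mathbb R^{49}$. Since $y(s)=z_s+O(|s|^7)$ on the grid, (F3) follows as in (i). $\square$

The next lemma shows that some flatness survives a perturbation of the matrices.

**Lemma 2.6** *If $\mathbf A^0=(A_1,\dots,A_r)$ admits a $14$-flat point, then every tuple $\mathbf A$ of symmetric matrices sufficiently close to $\mathbf A^0$ admits a $6$-flat point.*

*Proof* Let $x_0$ be $14$-flat for $\mathbf A^0$. Let $J(x,\mathbf A)\in\Pi_{14}$ be the Taylor polynomial of degree $14$ of $\phi_x$ at $0$. By (F2), $J(x_0,\mathbf A^0)=0$. At this point, the derivative of $J$ with respect to $x$ sends $h$ to the Taylor polynomial of $-2h^Ty(s)$, so it is surjective by (F3). The implicit function theorem gives a smooth map $x(\epsilon,\mathbf A)$ near $(0,\mathbf A^0)$ with

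$$x(0,\mathbf A^0)=x_0,\qquad J(x(\epsilon,\mathbf A),\mathbf A)=\epsilon|s|^{14}.$$

Let $\psi_{\epsilon,\mathbf A}$ denote the corresponding function $\phi_x$. For $\epsilon>0$, it satisfies (F2) with $k=6$. Condition (F3) with $k=6$ holds for $(\epsilon,\mathbf A)$ near $(0,\mathbf A^0)$, since surjectivity is an open condition. It remains to obtain (F1).

Near $s=0$, the derivatives of order $15$ of $\psi_{\epsilon,\mathbf A^0}-\psi_{0,\mathbf A^0}$ are $O(\epsilon)$. Therefore

$$\psi_{\epsilon,\mathbf A^0}(s)=\psi_{0,\mathbf A^0}(s)+\epsilon|s|^{14}+O(\epsilon|s|^{15}).$$

Since $\psi_{0,\mathbf A^0}\ge0$, this is positive on a punctured ball whose radius is independent of the small number $\epsilon>0$. By (P), it is also positive outside that ball when $\epsilon$ is small enough. Fix such an $\epsilon$.

For $\mathbf A$ near $\mathbf A^0$, we have $\psi_{\epsilon,\mathbf A}(s)=\epsilon|s|^{14}+O(|s|^{15})$ uniformly in $\mathbf A$. This is positive on a fixed punctured ball. A second application of (P) gives positivity outside that ball, which proves (F1). $\square$

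We can now answer both questions.

**Theorem 2.2** *Let $m,n\ge2$. If the matrices $A_1,\dots,A_m$ in (1) span a space of dimension at most two, then*

$$\operatorname{sxd}(\operatorname{epi}f^*)\le\lfloor n/2\rfloor+1.$$

*For every $m,n\ge2$, equality holds for some such matrices.*

*Proof* Choose $A,B$ among the $A_i$ so that they span the space. After a linear change of variables, $A$ and $B$ are diagonal, and hence so are all the $A_i$. The point of $\mathcal T_0$ given by $y$ is a semialgebraic function of the single number $y^TBy/y^TAy$. Hence

$$D=\{\operatorname{diag}(A(t)^{-1}):t\in\mathcal T_0\}\subset(0,\infty)^n$$

is semialgebraic of dimension at most one. The cone

$$K=\{(v,\sigma):\xi^Tv\le\sigma\text{ for all }\xi\in D\}$$

satisfies $\operatorname{sxd}(K)\le\lfloor n/2\rfloor+1$. This is Theorem 1.2(i), unless $D$ is finite, in which case $K$ is polyhedral.

By Lemma 2.1, $\rho(x)=\max_{\xi\in D}\sum_j\xi_jx_j^2$. Consequently, $\sqrt{\rho(x)}\le\sigma$ if and only if there is $v$ with

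$$(v,\sigma)\in K,\qquad\begin{pmatrix}v_j&x_j\\x_j&\sigma\end{pmatrix}\succeq0\quad(j=1,\dots,n).$$

Adding the constraint $\frac{2m-1}{2m}\sigma^{2m/(2m-1)}\le\tau$, as in Remark 1, represents $\operatorname{epi}f^*$. This proves the upper bound.

For equality, apply Lemma 2.5(i) with $r=2$, $w=(1/m,1-1/m)$ and $k=n-1$. Then $\mathcal P_H$ is the cone of nonnegative univariate polynomials in the span of $1,s,\dots,s^{n-1},s^{2n}$.

Let $j=\lfloor n/2\rfloor$, and take distinct positive numbers $b_1,\dots,b_j$. Let $q$ be the Hermite interpolant of $s^{2n}$ with a double node at each $b_i$. Its degree is at most $2j-1\le n-1$. The remainder formula gives

$$s^{2n}-q(s)=\binom{2n}{2j}\zeta^{2n-2j}\prod_{i=1}^j(s-b_i)^2,$$

where $\zeta$ lies in the convex hull of $s,b_1,\dots,b_j$. Hence $s^{2n}-q$ belongs to $\mathcal P_H$, and its positive zeros are exactly the $b_i$. Theorem 1.3, applied to finite sets of positive numbers, gives $\operatorname{sxd}(\mathcal P_H)\ge j+1$. Lemma 2.4 completes the proof. $\square$

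**Theorem 2.3** *Let $m\ge3$. The epigraph of the conjugate of (1) is not semidefinite representable*

(i) *for some rational positive-definite $A_1,\dots,A_m$, if $n\ge28$;*

(ii) *for some diagonal positive-definite $A_1,\dots,A_m$, if $n\ge49$;*

(iii) *for all $(A_1,\dots,A_m)$ in some nonempty open set of positive-definite tuples, if $n\ge\binom{m+13}{14}$. For $m=3$, this means $n\ge120$.*

*In (i) and (ii), only three distinct matrices are needed.*

*Proof* Suppose $d\ge2$ and there is a $6$-flat point. The section $\mathcal P_H\cap\Pi_6$ is the cone in Theorem 1.2(ii), so $\operatorname{sxd}(\mathcal P_H)=\infty$. By Lemma 2.4, $\operatorname{epi}f^*$ is not semidefinite representable.

For (i) and (ii), such a point is supplied by the two parts of Lemma 2.5, with $r=3$, $w=(1/m,1/m,1-2/m)$ and $k=6$. Here $\binom{6+2}{2}=28$. For (iii), apply Lemma 2.5(i) with $r=m$, $w_i=1/m$ and $k=14$, and then Lemma 2.6. $\square$

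**Remark 2** Two positive-definite forms can always be diagonalized simultaneously, while three in general cannot. Part (ii) shows that this is not the cause of the failure, and part (iii) shows that the failure is not confined to degenerate data. Theorem 2.3 concerns exact finite representations in which $x$ enters affinely. It makes no claim about the cost of evaluating or approximating $f^*(x)$ at a given point.

## 3 Conclusion

For two positive-definite quadratic forms, the nonconvex maximization in [13] can be replaced by the convex formula (3), and the convex envelope of the product is given by (4). For any number of factors in $n\ge2$ variables whose span has dimension at most two, the epigraph of the conjugate is semidefinite representable. With at least two factors, the worst-case block order is exactly $\lfloor n/2\rfloor+1$. The bound on the span cannot be raised to three when $n\ge28$. In those dimensions, every product of $m$ positive-definite forms has a semidefinite representable conjugate if and only if $m\le2$. We do not claim that $28$ is minimal, and we leave open the smallest dimension in which three factors can fail.

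## References

[1] Averkov, G.: Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.* **3**, 128–151 (2019)

[2] Ben-Tal, A., Nemirovski, A.: *Lectures on Modern Convex Optimization*. SIAM, Philadelphia (2001)

[3] Briët, J., Dadush, D., Pokutta, S.: On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.* **153**, 179–199 (2015)

[4] Carlson, B.C.: *Special Functions of Applied Mathematics*. Academic Press, New York (1977)

[5] Fawzi, H., Gouveia, J., Parrilo, P.A., Robinson, R.Z., Thomas, R.R.: Positive semidefinite rank. *Math. Program.* **153**, 133–177 (2015)

[6] Fuchs, C.A., Caves, C.M.: Mathematical techniques for quantum communication theory. *Open Syst. Inf. Dyn.* **3**, 345–356 (1995)

[7] Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. *Math. Oper. Res.* **38**, 248–264 (2013)

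[8] Hiriart-Urruty, J.B.: Potpourri of conjectures and open questions in nonlinear analysis and optimization. *SIAM Rev.* **49**, 255–273 (2007)

[9] Kuno, T., Yajima, Y., Konno, H.: An outer approximation method for minimizing the product of several convex functions on a convex set. *J. Glob. Optim.* **3**, 325–335 (1993)

[10] Lin, M., Sinnamon, G.: A condition for convexity of a product of positive definite quadratic forms. *SIAM J. Matrix Anal. Appl.* **32**, 457–462 (2011)

[11] Scheiderer, C.: Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.* **2**, 26–44 (2018)

[12] Scheiderer, C.: Convex hulls of curves in $n$-space. arXiv:2410.02359 (2024)

[13] Xia, Y.: A note on Legendre–Fenchel conjugate of the product of two positive-definite quadratic forms. *J. Oper. Res. Soc. China* **1**, 333–338 (2013)

[14] Xia, Y.: A survey of hidden convex optimization. *J. Oper. Res. Soc. China* **8**, 1–28 (2020)

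[15] Zhao, Y.B.: The Legendre–Fenchel conjugate of the product of two positive definite quadratic forms. *SIAM J. Matrix Anal. Appl.* **31**, 1792–1811 (2010)

[16] Zhao, Y.B.: Convexity conditions and the Legendre–Fenchel transform for the product of finitely many positive definite quadratic forms. *Appl. Math. Optim.* **62**, 411–434 (2010)
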